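# Global convergence of black-box gate tuning above a quadratic duration threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous perturbation stochastic approximation (SPSA) tunes quantum gates without a model or a good initial pulse, a success that local and convex convergence theories do not explain. Here we prove a global guarantee for every controllable closed $d$-level system with $m$ bounded, sampled controls and an ideal single-shot fidelity test. Let $T_*$ be the time needed to approximate every gate, in units where the Hamiltonian has norm at most $1/2$. Suppose that the pulse lasts at least $\mathrm{poly}(d,m)\,T_*^2$ and that the overall drive strength is known within a constant factor. Then SPSA, started from a random pulse, reaches infidelity $\varepsilon$ for any gate on $k$ levels, with probability $0.99$, in $\mathrm{poly}(d,m)+O(k^2d^2/\varepsilon)$ shots. This count is independent of the number of pulse variables. For small $\varepsilon$ it is optimal, up to a constant factor, among algorithms that see the target only through the test. The square in the duration is also optimal. For $0<\alpha<1$ and large $\tau$, there are systems with $T_*\le\tau$ on which every algorithm using this test and pulses of duration $\tau^{2-\alpha}$ needs $\Omega_d(\tau^{\alpha\lfloor d/2\rfloor})$ shots, although pulses of fidelity $0.99$ exist.

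---

Closed-loop control adjusts a pulse using measurements of its performance, and so avoids the need for an accurate Hamiltonian [1–3]. SPSA is attractive for this purpose because each update uses two evaluations, however many variables there are [4]. Leng, Mundada, Ghadimi and Houck combined it with adaptive updates and tuned twenty-variable transmon gates from the zero pulse to fidelities above 99.9% [5]. Their analysis is asymptotic and assumes convexity, whereas their measured landscape is non-convex. This leaves three questions. When does tuning from a trivial initial condition reach the global optimum? How many shots does it take? Does the cost grow with the number of variables?

Gate fidelity has no spurious local maxima as a function on the unitary group [6]. This property passes to pulses only where the map from pulses to unitaries is locally surjective, and that condition can fail [7, 8]. Wiedmann et al. prove global optimality of gradient descent assuming local surjectivity and convergence of the iterates [9]. The closest quantitative result is that of You, Chakrabarti and Wu [10]. They prove convergence of gradient flow for overparameterized eigensolvers whose trainable gates are separated by Haar-random unitaries, and they leave a lower bound on the required overparameterization open. Recent guarantees for derivative-free calibration and control apply near an optimum [11, 12]. Numerically, the search effort depends strongly on the structure of the Hamiltonian [13].

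In this paper we answer the three questions for closed systems with an ideal fidelity test. We make no assumption of local surjectivity, genericity or a good initial fidelity. Once the duration exceeds the square of the control time by a polynomial factor, single-shot SPSA converges globally at a cost independent of the number of variables. Two lower bounds, valid for all adaptive algorithms using the test, show that the square is necessary and that the leading term of the cost is optimal for an unknown target.

## Results

**Control model.** Let $d\ge2$, let $H_0,\dots,H_m$ be traceless Hermitian $d\times d$ matrices, and put
$$H(x)=H_0+\sum_{i=1}^m x_iH_i,\qquad V(x)=e^{-iH(x)} .$$
A pulse of duration $T$ is a list $\theta=(x_1,\dots,x_T)$ of samples in $[-1,1]^m$. It has $p=mT$ variables and produces $U(\theta)=V(x_T)\cdots V(x_1)$.

Two isometries $J,W:\mathbb C^k\to\mathbb C^d$ specify the computational subspace and the target. The fidelity and the loss are
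$$F(U)=k^{-2}\,|\operatorname{tr}(W^\dagger UJ)|^2,\qquad f=1-F .$$
This covers state transfer ($k=1$), full gates ($k=d$) and gates with leakage levels ($1<k<d$). We use three conditions.

- **(A1) Sampling.** $\sum_{i=0}^m\|H_i\|\le1/2$. This relates the sample period, our unit of time, to the energy scale.
- **(A2) Controllability.** $T_*<\infty$. Here $T_*$ is the infimum of the times within which every unitary can be reached, up to a phase and operator-norm error $1/10$, by a measurable control with values in $[-1,1]^m$.
- **(A3) Measurement.** A shot at $\theta$ returns a fresh random bit with mean $F(U(\theta))$.

Condition (A2) holds whenever $iH_0,\dots,iH_m$ generate $\mathfrak{su}(d)$ [14]. The test in (A3) can be realized by applying the pulse to half of a maximally entangled state and projecting on the ideal output, as in self-guided process tomography [15].

**Parameter update.** Put
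$$D=d^2-1,\qquad h^2=\sum_{i=1}^m\operatorname{tr}H_i^2,\qquad \kappa=h\sqrt{T/D}.$$
Let $\Delta_0,\Delta_1,\dots$ be independent uniform vectors in $\{\pm1\}^p$. Starting from the zero pulse, take one random step to $\theta_0=\Delta_0/2$. At iteration $n$, take one shot at each of $\theta_{n-1}\pm c_n\Delta_n/\kappa$. Let $Y_n\in\{-1,0,1\}$ be the first outcome minus the second, and set
$$\theta_n=\theta_{n-1}+a_nY_n\Delta_n/\kappa .\tag{1}$$
This is SPSA, with the finite-difference denominator absorbed into $a_n$.

Fix a tolerance $\lambda\ge1$. A rough tuning stage runs for $N_1$ iterations with nominal gains $(\bar a,\bar c)=(c_0^2,c_0)$. A fine tuning stage, indexed by $j=j_0,j_0+1,\dots$, has nominal gains
$$\bar a_j=\frac1{16\lambda^2\sqrt{dj}},\qquad \bar c_j=256\lambda^4k\sqrt{d/j}.\tag{2}$$
The actual gains may be any functions of the earlier outcomes $Y$ that stay within a factor $\lambda$ of the nominal gains.

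**Global convergence.**

**Theorem 1.** *For each $\lambda\ge1$ there are a constant $C$ and a polynomial $P_0(d,m)$ with the following property. One can choose $N_1,j_0,1/c_0\le P_0$, depending only on $d,k,m,\lambda$, so that whenever (A1)–(A3) hold and*
$$T\ge P_0(d,m)\,T_*^2,$$
*the following is true for every $J,W$ and every $n\ge1$. With probability at least $0.99$, all pulses used lie in $[-1,1]^p$, and the pulse obtained after $n$ fine iterations has*
$$f\le Ck^2d^2/n .$$

Thus $\mathrm{poly}(d,m)+O(k^2d^2/\varepsilon)$ shots suffice for infidelity $\varepsilon$. Each iteration takes $O(p)$ arithmetic operations, and the required duration does not depend on $\varepsilon$.

Given a sufficient duration, the algorithm uses the Hamiltonians only through $h$, and the tolerance $\lambda$ absorbs a constant-factor error in $h$. By Lemma 1 below, $1/(4\sqrt{mT})\le h\le\sqrt d$. Hence one of $O(\log(dmT))$ dyadic guesses is accurate enough.

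**Adaptive learning rates.** Theorem 1 covers AdamSPSA [5] with the momentum switched off. Take learning rate $\bar a/\kappa$, perturbation size $\bar c/\kappa$, a constant second-moment coefficient $\gamma<1$, the usual bias correction and a regularizer $\delta\le1$. Restart the second-moment average at the start of each stage.

Every squared coordinate of the gradient estimate equals $\kappa^2Y_n^2/(4c_n^2)$, and $c_n$ does not increase within a stage. When $Y_n\ne0$, the average therefore lies between $1-\gamma$ and $1$ times $\kappa^2/(4c_n^2)$, and it is determined by the earlier outcomes. When $Y_n=0$ there is no step. Our parameters satisfy $\kappa\ge2c_n$, so the update is (1) with $a_n/\bar a_n\in[1/2,(1-\gamma)^{-1/2}]$.

**The duration threshold.** Good pulses exist at durations of order $T_*$, but the fidelity test cannot always find them efficiently.

**Theorem 2.** *There is an absolute constant $C$ such that, for $d\ge2$, $1\le k\le d$ and every integer $\tau\ge Cd^6$, there are fixed $J,W,H_1$ and a random $H_0$, with $m=1$, that have the following properties.*

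1. *Every realization satisfies (A1) and $T_*\le\tau$, and has a pulse with $F\ge0.99$ at each integer duration at least $\tau$.*
2. *Let any randomized adaptive algorithm take $N$ shots as in (A3) and output a pulse. If all its pulses are measurable, bounded by $1$ and of duration at most $T$, then its output satisfies*
$$\mathbb EF\le(N+1)\left(\frac{Cd^5T}{\tau^2}\right)^{\lfloor d/2\rfloor}.$$

For every fixed $d$, a shot count independent of $\tau$ therefore requires $T=\Omega(\tau^2)$, matching Theorem 1. At duration $O_d(\tau^{2-\alpha})$, constant fidelity costs $\Omega_d(\tau^{\alpha\lfloor d/2\rfloor})$ shots. Since $d$ is arbitrary, replacing $T_*^2$ by $T_*^{2-\alpha}$ in Theorem 1 would rule out any shot count polynomial in $d$ and $T$, for any algorithm.

**The optimal number of shots.** SPSA sees the target only through the test. Among such algorithms, its leading term is optimal.

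**Theorem 3.** *Let $\varepsilon$ be sufficiently small in terms of $d$. Suppose that an adaptive algorithm may test arbitrary unitaries $U$ as in (A3), but is not told $W$. If it takes $N$ shots and, for every $W$, outputs a unitary with $f\le\varepsilon$ with probability at least $0.99$, then*
$$N\ge\frac{(2dk-k^2-1)^2}{2560\,\varepsilon}\ge\frac{k^2d^2}{10240\,\varepsilon}.$$

## Discussion

These results separate two time scales. Approximate gates exist at duration $T_*$, while efficient discovery from fidelity data requires, in the worst case, a duration quadratic in $T_*$. Beyond the second scale, SPSA succeeds on every controllable system. We do not show that the landscape has no traps. We show that the algorithm is unlikely to visit a pulse at which local surjectivity fails.

The polynomial $P_0$ has large degree, so Theorem 1 is a scaling result and does not certify the particular experiment of ref. [5]. It does not cover decoherence, imperfect preparation or readout, line distortion with memory, or nonzero momentum. The lower bounds concern the fidelity test and do not restrict experiments that perform full tomography.

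## Methods

The proof of Theorem 1 has three parts. First, the Jacobian of a long random pulse is nearly isotropic, except with probability exponentially small in $T/T_*^2$. We adapt the diameter bound for spectral gaps [16] and the Poisson-equation method [17]. Isotropy is also the mechanism behind ref. [10].

Second, we show that isotropy persists. For any *prescribed* list of outcomes, the iterates (1) have independent coordinates, so a union bound over outcome lists controls the whole rough stage. This is the description-length argument of adaptive data analysis [18].

Third, the noise of SPSA carries it away from saddle points. Noise-driven escape [19] and Lyapunov functions modified at saddles [20] are established ideas. We construct a version with polynomial bounds for the state-dependent noise of a single shot.

Theorem 2 iterates a frequency-averaged sum rule of the kind studied by Denisov [21], which we prove directly. Theorem 3 follows the Fisher-information method of Gill and Massar [22].

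We use three published inequalities. Let $M=\sum_{t\le T}\xi_t$ be a sum of martingale differences in a Hilbert space.

- If $|\xi_t|\le b$, then $\Pr(|M|\ge r)\le2e^{-r^2/(2Tb^2)}$ (Pinelis [23]).
- For $l\ge2$, $\|M\|_{L^l}\le(l-1)(\sum_t\|\xi_t\|_{L^l}^2)^{1/2}$ (Burkholder [24]).
- Consider a smooth statistical model on a cube in $\mathbb R^n$, with Fisher matrix $I(x)$, and a smooth prior density $\varrho$ vanishing on the boundary. Every estimator satisfies $\mathbb E|\hat x-x|^2\ge n^2/(\mathbb E\operatorname{tr}I(x)+\int|\nabla\varrho|^2/\varrho)$ (van Trees [25]).

Complete proofs are in the supplement.

---

# Supplementary materials

## 1. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let $E_1,\dots,E_D$ be an orthonormal basis of $\mathfrak{su}(d)$, so that $\sum_\alpha E_\alpha^2=-(D/d)I$. For a function $\Phi$ on $SU(d)$, put $\partial_X\Phi(U)=\frac d{ds}\Phi(Ue^{sX})|_{s=0}$. Its gradient and symmetric Hessian are defined by
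$$\partial_X\Phi=\langle\nabla\Phi,X\rangle,\qquad\partial_X^2\Phi=\langle X,\nabla^2\Phi\,X\rangle .$$
We abbreviate $g=\nabla F$.

The letter $P$ denotes a quantity $C(dm)^C$, where $C$ depends only on $\lambda$ and may change from line to line. Parameters are fixed in the order
$$\varepsilon_0,\quad j_0,\quad\varepsilon_1,\quad\Lambda,\quad\Phi,\quad\eta,\quad c_0,\quad N_1,\quad T.$$
Each choice involves only bounds $P$ that depend on earlier choices.

A function $Z$ of one perturbation $\Delta$ is $O(v)$ if $\|Z\|_{L^l}\le C_lPv$ for every $l$. Such bounds multiply by Hölder's inequality. We analyze (1) on all of $\mathbb R^p$ and verify the amplitude constraint in Section 5.

Note that $T_*\ge1$. Indeed, propagators of duration at most one lie within $1/2$ of $I$, while $\operatorname{diag}(-1,1,\dots,1)$ is at distance at least $\sqrt2$ from every scalar unitary.

## 2. Random pulses and random perturbations

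Put $U_t=V(x_t)\cdots V(x_1)$. The columns of the Jacobian are
$$G_{t,i}=U^{-1}\frac{\partial U}{\partial x_{t,i}}=U_{t-1}^{-1}K_i(x_t)U_{t-1},\qquad K_i(x)=-i\int_0^1e^{isH(x)}H_ie^{-isH(x)}ds .$$
Always $|K_i|\le|H_i|$. For $x\in[-1,1]^m$ the eigenvalue differences of $H(x)$ are at most one, so $|K_i|^2\ge(2\sin\frac12)^2|H_i|^2\ge0.9|H_i|^2$. Define
$$\Sigma(\theta)=\kappa^{-2}\sum_{t,i}G_{t,i}\otimes G_{t,i},$$
a symmetric operator on $\mathfrak{su}(d)$. Call $\theta$ *$\eta$-isotropic* if $\|\Sigma(\theta)-\sigma I\|\le\eta$ for some $\sigma\in[0.9,1]$.

**Lemma 1.** *We have $h\ge1/(4\sqrt m\,T_*)$. If the coordinates of $\theta$ are i.i.d. in $[-1,1]$, with mean zero and variance at least $1/4$, then for $0<\eta\le1$,*
$$\Pr(\theta\text{ is not }\eta\text{-isotropic})\le2\exp\left(-\frac{\eta^2T}{5000\,D^2m^2T_*^2}\right).$$

*Proof.* On symmetric operators on $\mathfrak{su}(d)$, define the orthogonal maps $\pi(V)$ by
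$$\pi(V)(K\otimes K)=(V^{-1}KV)\otimes(V^{-1}KV),$$
and restrict them to traceless operators. Then $\pi(V'V)=\pi(V)\pi(V')$, phases act trivially, and $\|\pi(V)-\pi(V')\|\le4\|V-V'\|$. Write $\pi(e^{-itH(x)})=e^{tA(x)}$, where $A(x)=A_0+\sum x_iA_i$ is antisymmetric and $\|A_i\|\le4\|H_i\|$. Set
$$\mathcal N(w)=\max_{x\in[-1,1]^m}|A(x)w| .$$

The adjoint representation is irreducible, so $\pi$ has no nonzero invariant vector and the Haar average of $\pi(V)w$ is zero. Some $V$ therefore moves $w$ by at least $\sqrt2|w|$. A propagator within $1/10$ of $V$ moves $w$ by at least $|w|$. A propagator of duration $t$ moves $w$ by at most $t\mathcal N(w)$. Hence
$$|w|\le T_*\mathcal N(w).\tag{3}$$

Choose $w\ne0$ with $A_0w=0$: the traceless part of $iH_0\otimes iH_0$ works, and any $w$ works if $H_0=0$. Then $\mathcal N(w)\le4\sqrt m\,h|w|$, and (3) gives the bound on $h$.

Let $\bar\pi=\mathbb E\,\pi(V(x_1))$. Since $\|A(x)\|\le2$, we have $|e^{A(x)}w-w|\ge(\sin1)|A(x)w|$. Thus, for every $w$,
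$$\langle w,(I-\bar\pi)w\rangle=\tfrac12\mathbb E|e^{A(x_1)}w-w|^2\ge\frac{\sin^21}{8}\sum_{i=0}^m|A_iw|^2\ge\frac{\mathcal N(w)^2}{24m}.\tag{4}$$
By (3) and (4), $I-\bar\pi$ is invertible.

Let $v(x)$ be the traceless part of $h^{-2}\sum_iK_i(x)\otimes K_i(x)$, so $|v(x)|\le1$. Take $w=(I-\bar\pi)^{-1}\mathbb Ev(x_1)$. Then $\mathcal N(w)^2\le24m|w|\le24mT_*\mathcal N(w)$, which gives
$$\mathcal N(w)\le24mT_*,\qquad|w|\le24mT_*^2 .$$
The variables $\xi_t=v(x_t)+\pi(V(x_t))w-w$ are independent, centered and bounded by $25mT_*$. By telescoping, the traceless part of $\Sigma$ is
$$\frac DT\sum_t\pi(U_{t-1})v(x_t)=\frac DT\Big(\sum_t\pi(U_{t-1})\xi_t+w-\pi(U_T)w\Big).$$
We may assume $T\ge96mDT_*^2/\eta$, since otherwise the claimed bound exceeds one. The last two terms then contribute at most $\eta/2$. Apply Pinelis's inequality to the sum, with $r=\eta T/(2D)$. Finally, $\operatorname{tr}\Sigma/D\in[0.9,1]$ by the bounds on $K_i$. ∎

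Now fix any $\theta\in\mathbb R^p$ and a fresh perturbation $\Delta$. Write $U(s)$, $F(s)$, $f(s)$ and $\Sigma(s)$ for the values at $\theta+s\Delta/\kappa$. Put
$$X=\kappa^{-1}\sum_{t,i}\Delta_{t,i}G_{t,i},\qquad\text{so that}\quad\mathbb E\,X\otimes X=\Sigma .$$
From here through Section 5 we assume $T\ge10mD$. The next bounds are uniform in $T$.

**Lemma 2.** *For $|s|\le1$, the first three derivatives of $U(s)$ are $O(1)$, and $\|\Sigma(s)-\Sigma(0)\|=O(|s|)$. If $\Phi$ has derivatives of orders one to three bounded by $P$, then*
$$\Phi(U(s))=\Phi+s\langle\nabla\Phi,X\rangle+\tfrac12s^2\langle X,\nabla^2\Phi\,X\rangle+O(s^2|\nabla\Phi|+|s|^3).\tag{5}$$
*Moreover, $F(s)-F(-s)=2s\langle g,X\rangle+O(|s|^3)$.*

*Proof.* Let $V_t(s)=V(x_t+s\Delta_t/\kappa)$, where $\Delta_t$ is the block of $\Delta$ for sample $t$. Put $b=\sqrt{mD/T}\le1$. Duhamel's formula gives $\|V_t^{(j)}\|\le b^j$. Let $R_t^j=V_t^{-1}V_t^{(j)}$. Since $\mathbb ER_t^1(0)=0$ and $\|(R_t^1)'\|\le2b^2$, we have $\|\mathbb ER_t^1(s)\|\le2b^2$.

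The matrices $Z_t^r=U_t(s)^{-1}U_t^{(r)}(s)$ satisfy $Z_t^0=I$ and
$$Z_t^r-Z_{t-1}^r=\sum_{j=1}^r\binom rjU_{t-1}^{-1}R_t^jU_{t-1}Z_{t-1}^{r-j}.$$
After centering $R_t^1$, the term $j=1$ is a martingale difference. Let $M_r=\max_t\|Z_t^r\|_{L^l}$. Burkholder's inequality gives, for $r\le3$,
$$M_r\le C_l\Big(\sqrt T\,b\,M_{r-1}+Tb^2\sum_{j<r}M_j\Big).$$
Since $Tb^2=mD$, all these derivatives are $O(1)$, for every partial product.

Next, $|G_{t,i}(s)-G_{t,i}(0)|\le|H_i|(2\|U_{t-1}(s)-U_{t-1}(0)\|+b|s|)$. Therefore
$$\|\Sigma(s)-\Sigma(0)\|\le\frac{2D}T\sum_t\big(2\|U_{t-1}(s)-U_{t-1}(0)\|+b|s|\big)=O(|s|).$$

Finally, let $\Omega(s)=U(s)^{-1}U'(s)$. Then $\Omega(0)=X$, and $\Omega,\Omega',\Omega''$ are $O(1)$. The derivative of $\Phi(U(s))$ is $\langle\nabla\Phi(U(s)),\Omega(s)\rangle$. Its second derivative at zero is $\langle X,\nabla^2\Phi\,X\rangle+\langle\nabla\Phi,\Omega'(0)\rangle$, and its third derivative is $O(1)$. Taylor's formula with integral remainder gives the last two claims. ∎

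## 3. The landscape on the unitary group

Put $z=\operatorname{tr}(W^\dagger UJ)/k$. The following is a quantitative form of the known saddle structure [6].

**Lemma 3.** *At every $U$:*

- *(a) $|g|^2\le4Ff/k$, $\|\nabla^2F\|\le4$ and $\sum_\alpha|\partial_{E_\alpha}z|^2\ge f/k$.*
- *(b) If $f\le1/(2k)$, then $|g|^2\ge f/(4k)$.*
- *(c) Either $|g|^2\ge f/(4d^3)$, or $\nabla^2F$ has an eigenvalue at least $d^{-3}$.*

*Proof.* Let $\chi$ be a fixed unit vector and $\psi$ a moving unit vector. Splitting $\chi$ into its components along and orthogonal to $\psi$, and using $\operatorname{Re}\langle\psi,\psi'\rangle=0$, shows that $F=|\langle\chi,\psi\rangle|^2$ obeys
$$|F'|^2\le4F(1-F)|\psi'|^2.\tag{6}$$
Taking $\chi=W/\sqrt k$ and $\psi=UJ/\sqrt k$ gives the first bound.

Multiply $W$ by a phase so that $z=r\ge0$ at the given point, and put $B=JW^\dagger U$. Then $\partial_Xz=\operatorname{tr}(XB)/k$, and
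$$g=-\frac rk(B-B^\dagger),\qquad\partial_X^2F=2|\partial_Xz|^2+\frac{2r}k\operatorname{Re}\operatorname{tr}(X^2B).\tag{7}$$
Since $|B|^2=k$ and $\|B\|=1$, we get $\|\nabla^2F\|\le4$ and $\sum_\alpha|\partial_{E_\alpha}z|^2=1/k-F/d$. This proves (a). It also gives $\operatorname{tr}\nabla^2F=2/k-2dF$.

Let $\mu_1,\dots,\mu_k\in[-1,1]$ be the eigenvalues of the Hermitian part of $M=W^\dagger UJ$. Then $\sum(1-\mu_i)=k(1-r)$ and
$$|g|^2=\frac{2F}{k^2}\big(k-\operatorname{Re}\operatorname{tr}M^2\big)\ge\frac{2F}{k^2}\sum_i(1-\mu_i^2).$$
If all $\mu_i\ge-1/2$, it follows that
$$|g|^2\ge F(1-r)/k\ge Ff/(2k).\tag{8}$$
When $f\le1/(2k)$, we have $\sum(1-\mu_i)\le1/2$ and $F\ge1/2$. So (8) applies and proves (b).

For (c), first suppose $F\le1/(2kd)$. The Hessian then has trace at least $1/k$, and hence an eigenvalue at least $1/(kD)\ge d^{-3}$. Now suppose $F>1/(2kd)$. If all $\mu_i\ge-1/2$, use (8). Otherwise take a unit eigenvector $u$ with eigenvalue below $-1/2$, and put $X=i(Ju)(Ju)^\dagger$. By (7), $\partial_X^2F\ge r/k\ge d^{-3}$. Removing the trace of $X$ does not increase its norm or change $\partial_X^2F$, since $F$ ignores phases. ∎

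We now add to $F$ a small term that is strongly curved along the unstable directions of the saddles.

**Lemma 4.** *Let $\varepsilon_1\ge1/P$ and $1\le\Lambda\le P$. There are $g_0\ge1/P$ and a smooth $\Phi:SU(d)\to[0,2]$, with derivatives up to order three bounded by $P$, such that:*

- *(a) $|\nabla\Phi|\le P|g|$ and $\langle\nabla\Phi,g\rangle\ge|g|^2/2$ everywhere.*
- *(b) If $f\ge\varepsilon_1$ and $|g|\le g_0$, then $\operatorname{tr}(\Gamma\,\nabla^2\Phi)\ge1$ for all symmetric $\Gamma$ with $\Lambda^{-1}I\preceq\Gamma\preceq\Lambda I$.*

*Proof.* Write $A=\nabla^2F$. Take a smooth $\rho:\mathbb R\to[0,1]$, supported in $(0,5)$ and equal to one on $[d^{-3},4]$, whose first five derivatives are bounded by $P$. The formula $\rho(A)=\int\hat\rho(\omega)e^{i\omega A}d\omega$ shows that $\rho(A(U))$ has derivatives up to order three bounded by $P$.

Put $y=\rho(A)g$. The identity $[\partial_X,\partial_E]=\partial_{[X,E]}$ gives $|\partial_Xg-AX|\le|g||X|$. Hence, for some $1\le P_1\le P$,
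$$|\partial_Xy-\rho(A)AX|\le P_1|g||X|.\tag{9}$$
Define
$$\Phi=F+K\vartheta^2\phi(|y|^2/\vartheta^2),\qquad\phi(t)=\frac t{1+t},\qquad K=d^6\Lambda(2D\Lambda+1),\qquad\vartheta=\frac1{2KP_1}.$$
The range and derivative bounds follow directly. So does $|\nabla\Phi|\le P|g|$, because $|y|\le|g|$.

We have $\rho(A)^2A\succeq0$ and $2|y|\phi'(|y|^2/\vartheta^2)\le\vartheta$. Using (9) with $X=g$,
$$\langle\nabla\Phi,g\rangle=|g|^2+2K\phi'\,\langle y,\partial_gy\rangle\ge(1-K\vartheta P_1)|g|^2=|g|^2/2 .$$

Differentiating twice and using (9) and $|y|\le|g|$ gives
$$\|\nabla^2\Phi-A-2K(\rho(A)A)^2\|\le P|g| .$$
Choose $g_0^2<\varepsilon_1/(4d^3)$. In the situation of (b), Lemma 3(c) shows that $A$ has an eigenvalue in $[d^{-3},4]$. Therefore
$$\operatorname{tr}(\Gamma\nabla^2\Phi)\ge-4D\Lambda+2Kd^{-6}/\Lambda-Pg_0=2-Pg_0 .$$
Decreasing $g_0$ by a polynomial factor proves (b). ∎

## 4. One iteration

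Condition on the past, so that $\theta$ and the gains $a,c\le1$ are fixed. A subscript $+$ denotes the value after the step, that is, at $s=aY$. Lemma 2 gives
$$\mathbb E[YX]=2c\,\Sigma g+O(c^3).\tag{10}$$
Given $\Delta$, the probability of moving is
$$q=\mathbb E[Y^2\mid\Delta]=F(c)f(-c)+F(-c)f(c).$$
A remainder that vanishes at $s=0$ and is $O(v)$ at $s=\pm a$ has expected size at most $Pv\|q\|_{L^2}$ at $s=aY$. We use this repeatedly.

### 4.1 Near the optimum

**Lemma 5.** *There is $\varepsilon_0\ge1/P$ such that, if $\frac12I\preceq\Sigma\preceq2I$, $f\le\varepsilon_0$, $c\le\varepsilon_0$ and $c^{5/2}\le a\le c/(300kd)$, then*
$$\mathbb Ef_+\le\Big(1-\frac{ac}{8k}\Big)f+200d^2a^2c^2,\tag{11}$$
$$\mathbb E\big[\|\Sigma_+-\Sigma\|+a|Y|\big]\le Pa(f+c^2).\tag{12}$$
*If also $a\le\lambda^3c^2$, then $\mathbb Ef_+^2\le f^2+Pc^9$.*

*Proof.* Let $\psi(s)=U(s)J/\sqrt k$, and let $\Pi$ be the orthogonal projection of $\mathbb C^{d\times k}$ onto the complement of $W$. Then $f(s)=|\Pi\psi(s)|^2$. Put $\nu=|XJ|^2/k$. By Lemma 2, the increment $\delta(s)=\psi(s)-\psi(0)$ satisfies $|\delta(s)|^2\le2s^2\nu+O(s^4)$, and
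$$f(s)=f-s\langle g,X\rangle+|\Pi\delta(s)|^2+O(s^2\sqrt f).\tag{13}$$
Also $f(s)\le2f+2|\delta(s)|^2$, so
$$q\le f(c)+f(-c)\le4f+8c^2\nu+O(c^4).$$
In particular $q=O(f+c^2)$, and (12) follows from Lemma 2.

We have $\mathbb E\nu\le2\sum_\alpha|E_\alpha J|^2/k\le2d$. Since $X$ is a Rademacher sum, $\mathbb E\nu^2\le3(\mathbb E\nu)^2$. Thus $\mathbb E[q\nu]\le8df+96d^2c^2+Pc^4$. Take $\varepsilon_0\le1/(2d)$. Equations (10) and (13), with Lemma 3(a,b), give
$$\mathbb Ef_+-f\le-\frac{acf}{4k}+Pac^3\sqrt f+2a^2\mathbb E[q\nu]+Pa^2(\sqrt f+a^2)(f+c^2).$$
For $\varepsilon_0$ a small enough inverse polynomial, the last two terms total at most $17da^2f+194d^2a^2c^2$. The upper bound on $a$ gives $17da^2f\le acf/(16k)$. The lower bound on $a$ gives
$$Pac^3\sqrt f\le\frac{acf}{16k}+Pac^5\le\frac{acf}{16k}+a^2c^2 .$$
This proves (11).

By (13), $\mathbb E(f_+-f)^2\le Pa^2(f+a^2)(f+c^2)$. With (11) and $a\le c$, this yields
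$$\mathbb Ef_+^2-f^2\le-\frac{acf^2}{4k}+Pa^2(f^2+c^2f+a^2c^2).$$
If $a\le\lambda^3c^2$ and $\varepsilon_0$ is small enough, then $Pa^2\le ac/(8k)$. Maximizing over $f$ bounds the right side by $P(a^3c^3+a^4c^2)\le Pc^9$. ∎

### 4.2 Away from the optimum

**Lemma 6.** *Given $\varepsilon_1\ge1/P$, there are $\Phi:SU(d)\to[0,2]$ and $\eta,c_1\in[1/P,0.1]$ with the following property. If $\theta$ is $\eta$-isotropic, $f\ge\varepsilon_1$, $c\le c_1$ and $\lambda^{-3}c^2\le a\le\lambda^3c^2$, then*
$$\mathbb E\Phi_+\ge\Phi+a^2c^2/4 .$$

*Proof.* We first show that the noise acts in every direction. Put $u=F+c^2$ and $\zeta=\partial_Xz$. From $z(\pm c)=z\pm c\zeta+O(c^2)$ we obtain
$$F(c)+F(-c)=2F+2c^2|\zeta|^2+O(cu),\qquad F(c)F(-c)=F^2+O(cu).$$
Hence
$$q=2Ff+2c^2|\zeta|^2+O(cu).\tag{14}$$

For real vectors $\alpha,\beta$, expansion of the fourth moment gives
$$\mathbb E[(\alpha\cdot\Delta)^2(\beta\cdot\Delta)^2]\ge|\alpha|^2\big(|\beta|^2-2\max_i\beta_i^2\big).$$
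Let $v\in\mathfrak{su}(d)$ be a unit vector. Since $\Sigma\succeq0.8I$, the sum $\langle X,v\rangle$ has variance at least $0.8$, and its squared coefficients are at most $D/T\le0.1$. Apply the inequality to the real and imaginary parts of $\zeta$. By Lemma 3(a),
$$\mathbb E[|\zeta|^2\langle X,v\rangle^2]\ge0.6\,\mathbb E|\zeta|^2\ge0.48f/k .$$
Equation (14) now gives $\mathbb E[q\langle X,v\rangle^2]\ge(0.9\varepsilon_1/k-Pc)u$. It also gives $q=O(u)$. For small $c_1$, the operator
$$\Gamma=u^{-1}\mathbb E[q\,X\otimes X]$$
therefore lies between $\Lambda^{-1}I$ and $\Lambda I$, where $\Lambda\le P$ does not depend on $c$.

Take $\Phi$ and $g_0$ from Lemma 4 for this $\Lambda$. By (5), (10) and $|\nabla\Phi|\le P|g|$,
$$\mathbb E\Phi_+-\Phi\ge2ac\langle\nabla\Phi,\Sigma g\rangle+\tfrac12a^2u\operatorname{tr}(\Gamma\nabla^2\Phi)-P\big(ac^3|g|+a^2u|g|+a^3u\big).$$
Choose $\eta$ so that $2\langle\nabla\Phi,\Sigma g\rangle\ge(0.9-P\eta)|g|^2\ge0.8|g|^2$. By Young's inequality, the error term is at most
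$$0.3ac|g|^2+P(ac^5+a^3u^2/c+a^3u)\le0.3ac|g|^2+Pc\,a^2u .$$
The last step uses $c^2\le u\le2$ and the two bounds on $a$. Therefore
$$\mathbb E\Phi_+-\Phi\ge\tfrac12ac|g|^2+a^2u\big(\tfrac12\operatorname{tr}(\Gamma\nabla^2\Phi)-Pc\big).$$
If $|g|\le g_0$, Lemma 4(b) bounds this below by $a^2u(\frac12-Pc)$. If $|g|>g_0$, it is at least $\frac12acg_0^2-Pa^2$. Both are at least $a^2c^2/4$ when $c_1$ is a small enough inverse polynomial. ∎

## 5. Convergence of SPSA: proof of Theorem 1

### 5.1 Fine tuning stage

Put $L=51200\lambda^8k^2d^2$. Gains within a factor $\lambda$ of (2) satisfy
$$a_j\le\frac{c_j}{300kd},\qquad\frac{a_jc_j}{8k}\ge\frac2j,\qquad200d^2a_j^2c_j^2\le\frac L{j^2}.$$
The other conditions on the gains in Lemma 5 hold once $j_0$ is a large enough polynomial.

Let $f_j$ and $\Sigma_j$ be the values before iteration $j$. Suppose that the stage starts at a $0.1$-isotropic pulse with $f_{j_0}\le L/j_0$, and condition on the history up to that point. Let $S$ be the first $j$ at which $f_j>\varepsilon_0$ or $\frac12I\preceq\Sigma_j\preceq2I$ fails.

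By (11), the numbers $v_j=\mathbb E[f_j1_{S\ge j}]$ satisfy $v_{j+1}\le(1-2/j)v_j+L/j^2$. Induction gives
$$v_j\le L/j.\tag{15}$$
The process $f_{j\wedge S}+\sum_{i\ge j}L/i^2$ is a nonnegative supermartingale with initial value at most $3L/j_0$. The probability of stopping with $f_S>\varepsilon_0$ is therefore at most $3L/(j_0\varepsilon_0)$. By (12) and (15),
$$\mathbb E\sum_{j_0\le j<S}\big(\|\Sigma_{j+1}-\Sigma_j\|+a_j|Y_j|\big)\le P\sum_{j\ge j_0}j^{-3/2}\le Pj_0^{-1/2}.$$

Fix a polynomial $j_0\ge L/\varepsilon_0$ so large that, with probability at least $0.999$, there is no stop with $f_S>\varepsilon_0$ and the last random sum is at most $0.1$. On this event $S=\infty$ and $\sum_ja_j|Y_j|\le0.1$. For any fixed $j$, (15) and Markov's inequality give
$$\Pr(S=\infty,\ f_j>1000L/j)\le0.001 .$$

### 5.2 Rough tuning stage

Put $\varepsilon_2=L/j_0$ and $\varepsilon_1=\varepsilon_2/100$, and take $\Phi,\eta,c_1$ from Lemma 6. Choose $c_0$ small enough that the rough-stage gains satisfy the hypotheses of Lemmas 5 and 6. Set $N_1=\lceil8000\lambda^4c_0^{-6}\rceil$.

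Let $n_{\rm bad}$ be the first $n$ at which $\theta_n$ is not $\eta$-isotropic, and let $n_{\rm hit}$ be the first $n$ at which $f<\varepsilon_1$. Before either time, $\Phi$ gains at least $c_0^6/(4\lambda^4)$ per step in conditional expectation. Since $0\le\Phi\le2$, optional stopping and Markov's inequality give
$$\Pr\big(\min(n_{\rm hit},n_{\rm bad})\ge N_1\big)\le0.001 .$$

From $n_{\rm hit}$ onward, stop at the earliest of $N_1$, $n_{\rm bad}$ and the first time that $f>\varepsilon_2$. By the last claim of Lemma 5, the stopped value of $f^2$ has expectation at most
$$\varepsilon_1^2+N_1Pc_0^9\le\varepsilon_1^2+Pc_0^3 .$$
Fix $c_0\ge1/P$ so that this is at most $10\varepsilon_1^2$. The probability of stopping with $f>\varepsilon_2$ is then at most $0.001$.

### 5.3 Persistence of isotropy

Lemma 1 gives $\kappa^2\ge T/(16mDT_*^2)$. For a large enough polynomial $P_0$ we therefore have $\kappa\ge8(1+\lambda N_1)$.

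For each fixed $y\in\{-1,0,1\}^{N_1}$, define
$$\theta(y)=\tfrac12\Delta_0+\kappa^{-1}\sum_{n\le N_1}a_n(y_1,\dots,y_{n-1})\,y_n\Delta_n .$$
No conditioning is involved here, and the coefficients are deterministic. The coordinates of $\theta(y)$ are thus i.i.d. and centered, have variance at least $1/4$, and are bounded by $5/8$. Every rough-stage iterate is one of these pulses, since $\theta_n=\theta(Y_1,\dots,Y_n,0,\dots,0)$. By Lemma 1,
$$\Pr(n_{\rm bad}\le N_1)\le2\cdot3^{N_1}\exp\left(-\frac{\eta^2T}{5000D^2m^2T_*^2}\right).$$
Both $N_1$ and $1/\eta$ are polynomial in $d,m$. So this probability is at most $0.001$ when $T\ge P_0T_*^2$ and $P_0$ is a large enough polynomial.

With probability at least $0.997$, the rough stage therefore supplies the starting point assumed in Section 5.1. The total failure probability is at most $0.005$. On the remaining event, every iterate and query has coordinates bounded by $5/8+1.1/\kappa<1$, and after $n$ fine iterations $f\le1000L/(j_0+n)$. ∎

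## 6. Short pulses: proof of Theorem 2

Take levels $0,\dots,d-1$, and put $w=1/(4d^2)$ and $b=21d^2/\tau$. Let $H_0$ be diagonal and traceless, with gap $\omega_j$ between levels $j-1$ and $j$. Draw the gaps independently, with $\omega_j$ uniform on $[2jw,(2j+1)w]$. Set
$$H_1=b\sum_{j=1}^{d-1}\big(|j\rangle\langle j-1|+|j-1\rangle\langle j|\big).$$
The gaps sum to less than $1/4$ and $\|H_1\|\le2b$, so (A1) holds. With $\ell=\lfloor d/2\rfloor$, let $J|i\rangle=|i\rangle$ and $W|i\rangle=|i+\ell\bmod d\rangle$ for $0\le i<k$.

### 6.1 Good pulses exist

Apply the sampled control $x(t)=\cos(\omega_j\lfloor t\rfloor+\varphi)$. In the interaction picture, the coefficient of $|l\rangle\langle l-1|$ is
$$\frac b2\sum_\pm e^{\pm i\varphi}e^{i(\omega_l\pm\omega_j)\lfloor t\rfloor}e^{i\omega_l(t-\lfloor t\rfloor)}.$$
The term with $l=j$ and the minus sign has period one and mean $\frac b2e^{-i\varphi}\mu$, where $0.9\le|\mu|\le1$. All other terms have $w\le|\omega_l\pm\omega_j|\le1/2$. Summing geometric series, we can write the tridiagonal interaction Hamiltonian as $H_{\rm res}+R'(t)$, where
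$$H_{\rm res}=\tfrac b2\big(\mu e^{-i\varphi}|j\rangle\langle j-1|+\text{h.c.}\big),\qquad\|R(t)\|\le Cb/w .$$

Within time $14/b$, the Hamiltonian $H_{\rm res}$ generates any $SU(2)$ rotation of levels $j-1,j$ about an equatorial axis chosen by $\varphi$. Integration by parts in Duhamel's formula bounds the error caused by $R'$ over this time by $Cb/w$. Rounding the duration down to an integer adds at most $b$.

By Givens elimination, each element of $SU(d)$ is a product of at most $d(d-1)/2$ elements of $SU(2)$ acting on adjacent levels. Each of these is a product of three equatorial rotations. The total time is at most $21d^2/b=\tau$. The total error is at most $Cd^2b/w\le C'd^6/\tau$, which is at most $1/10$ when the constant in the theorem is large enough.

Given $\tilde U\in SU(d)$ and an integer $T'\ge\tau$, apply this construction to $e^{iH_0T'}\tilde U$ and pad with zero samples. The resulting pulse of duration $T'$ approximates $\tilde U$ within $1/10$, so $T_*\le\tau$. If $\tilde UJ$ equals $W$ up to a phase, then $|z|\ge1-1/200$ and $F\ge0.99$. This proves part 1.

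### 6.2 A sum rule

**Lemma 7.** *Let $H(t)$ be a bounded measurable Hermitian matrix function and $Q$ an orthogonal projection. Let $\psi_\omega$ evolve under $H(t)+\omega Q$, and let $\phi$ evolve under $(I-Q)H(t)(I-Q)$, both from the same unit vector in $\ker Q$. Then*
$$\int_{\mathbb R}|\psi_\omega(t)-\phi(t)|^2d\omega\le2\pi\int_0^t|QH(s)\phi(s)|^2ds .$$

*Proof.* Denote the integral on the right by $\mathcal E$. The function $\chi(\omega)=1-\langle\phi(t),\psi_\omega(t)\rangle$ is entire. For $\operatorname{Im}\omega\le0$ we have $|\psi_\omega|\le1$, so $\chi$ is bounded there and $\operatorname{Re}\chi\ge0$. For real $\omega$, $2\operatorname{Re}\chi=|\psi_\omega(t)-\phi(t)|^2$. Differentiating the inner product in time gives
$$\chi(\omega)=i\int_0^t\langle QH\phi,Q\psi_\omega\rangle\,ds .$$
At $\omega=-iy$ with $y>0$, the loss of norm satisfies
$$2y\int_0^t|Q\psi_\omega|^2ds=1-|\psi_\omega(t)|^2\le2\operatorname{Re}\chi .$$
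The Cauchy–Schwarz inequality now gives $(\operatorname{Re}\chi)^2\le\mathcal E\operatorname{Re}\chi/y$. By the Poisson formula for the lower half-plane,
$$\frac1\pi\int_{\mathbb R}\frac{y^2}{y^2+\omega^2}\operatorname{Re}\chi(\omega)\,d\omega=y\operatorname{Re}\chi(-iy)\le\mathcal E .$$
Let $y\to\infty$ and use monotone convergence. ∎

### 6.3 Good pulses are hard to find

Fix a control bounded by one, of duration at most $T$, and an initial level $i$. Shift the energies so that level $i$ has energy zero, which changes only a global phase. For $j\ge i$, let $\psi^{(j)}$ evolve from $|i\rangle$ under the Hamiltonian truncated to levels $0,\dots,j$. Put
$$r_j(t)=\mathbb E|\langle j|\psi^{(j)}(t)\rangle|^2,\qquad\text{so that}\quad r_i\le1 .$$

For $j>i$, the gap $\omega_j$ enters this truncated Hamiltonian only as $\omega_j|j\rangle\langle j|$, and $\psi^{(j-1)}$ does not depend on it. Fix the other gaps and apply Lemma 7 with $Q=|j\rangle\langle j|$ and $\phi=\psi^{(j-1)}$. The density of $\omega_j$ is at most $1/w$, so
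$$r_j(t)\le\frac{2\pi b^2}w\int_0^tr_{j-1}(s)\,ds.\tag{16}$$
Apply the lemma also to the full system, with $Q$ the projection on the levels $j$ and above. Again $\phi=\psi^{(j-1)}$, so the right side of (16) also bounds the mean population of level $j$ in the full system. Iterating,
$$\mathbb E|\langle j|U|i\rangle|^2\le\frac{\beta^{|j-i|}}{|j-i|!},\qquad\beta=\frac{2\pi b^2T}w .$$
For $j<i$ the same argument applies with the order of the levels reversed.

The target sends each level $i<k$ to a level $i'$ with $|i'-i|\ge\ell\ge d/3$. By the Cauchy–Schwarz inequality, $F\le k^{-1}\sum_i|\langle i'|U|i\rangle|^2$. Using $n!\ge(n/e)^n$, we get
$$\mathbb EF\le(e\beta/\ell)^\ell\le(Cd^5T/\tau^2)^\ell\tag{17}$$
when $e\beta\le\ell$. Otherwise (17) is trivial.

Finally, fix the random seed of an adaptive algorithm. If every shot returns zero, it queries fixed pulses $\theta_1,\dots,\theta_N$ and outputs a fixed pulse $\theta_{N+1}$. The probability that some shot returns one is at most $\sum_{n\le N}F(U(\theta_n))$. The expected output fidelity is therefore at most $\sum_{n\le N+1}\mathbb EF(U(\theta_n))$. Apply (17) and average over the seed. ∎

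## 7. Number of shots: proof of Theorem 3

Let $x=(A,B)$, with $A\in\mathfrak{su}(k)$ and $B\in\mathbb C^{(d-k)\times k}$. This Euclidean space has dimension $n=2dk-k^2-1\ge dk/2$. Define
$$W_x=\exp\begin{pmatrix}A&-B^\dagger\\B&0\end{pmatrix}\begin{pmatrix}I_k\\0\end{pmatrix}.$$
At $x=0$, the differential of $W_x$ is an isometry into the complex orthogonal complement of $W_0$. Let $\operatorname{dist}(W,W')=(1-|\operatorname{tr}W^\dagger W'|^2/k^2)^{1/2}$, the trace distance of the corresponding pure states. In a small neighborhood of zero, the differential has norm at most $2$, and
$$\operatorname{dist}(W_x,W_{x'})\ge\frac{|x-x'|}{2\sqrt k}.$$

By (6), the Fisher matrix of any one shot has trace at most $16/k$. Where $F\in\{0,1\}$, its gradient vanishes and the shot contributes zero. The scores of successive shots are martingale differences, so the whole adaptive experiment has $\operatorname{tr}I(x)\le16N/k$.

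Choose $r$ by $nr^2=1600k\varepsilon$. For small $\varepsilon$, the cube $[-r,r]^n$ lies in the neighborhood above. Give it the prior density $\prod_ir^{-1}\cos^2(\pi x_i/2r)$, whose information is $n\pi^2/r^2$.

From the output $U$, choose $\hat x$ in the cube to minimize $\operatorname{dist}(W_{\hat x},UJ)$. On success, $\operatorname{dist}(W_{\hat x},W_x)\le2\sqrt\varepsilon$, so $|\hat x-x|^2\le16k\varepsilon$. In every case $|\hat x-x|^2\le4nr^2$. The van Trees inequality gives
$$\frac{n^2}{16N/k+n\pi^2/r^2}\le\mathbb E|\hat x-x|^2\le16k\varepsilon+0.04\,nr^2=\frac{nr^2}{20}.$$
Hence $16N/k\ge(20-\pi^2)n/r^2\ge10n/r^2$, and $N\ge n^2/(2560\varepsilon)$. ∎
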